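# Braids and the limits of small-noise sampling for planar Darcy flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomize-then-optimize (RTO) and related samplers can perform well on elliptic inverse problems with very small noise. We show that such robustness meets global obstructions in two space dimensions. We consider source-free Darcy flow across a square, $m\ge2$ pointwise pressure readings, and a Gaussian prior of full support on continuous log-conductivities. For every vector of distinct readings, the fields that fit it exactly form infinitely many connected components, in bijection with the pure braid group on $m$ strands. For almost every truth, each component keeps a positive share of the posterior as the noise level $\sigma$ vanishes. The function-space Langevin diffusion then needs time $\exp((\Delta^2/4+o(1))/\sigma^2)$ to relax to a small fixed tolerance, where $\Delta$ is the range of the readings. In the same limit the RTO map, linearized at a MAP point, is not injective, and RTO with any deterministic solver misses a nonvanishing fraction of the posterior. For Matérn priors with short correlation length and a dense line of sensors on the axis of the square, the small-noise posterior splits into two equal halves with high probability. The barriers are absent in dimension one and, for sensors in general position, in dimension three or more. In dimension one, with a Brownian prior, the RTO map is globally invertible at every noise level.

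## 1. Introduction

Sampling the posterior of a PDE-constrained inverse problem is hard for two separate reasons: the unknown is a function, and accurate data concentrate the posterior. The first difficulty is well understood. Algorithms formulated on function space can have spectral gaps that do not depend on the discretization [19].

Less is known about the second. Noise-robustness has been proved for posteriors that concentrate at a point, along a linear subspace, or at finitely many modes [29, 28, 14]. With finitely many observations of a function, however, the posterior concentrates near a curved, infinite-dimensional set of exact fits.

Constrained Markov chains move along this set [3]. Optimization-based samplers such as RTO [7] project random draws onto it. Bardsley, Cui, Marzouk and Wang [6] formulated RTO on function space, assuming that this projection is globally invertible. On a one-dimensional elliptic problem they found acceptance rates above $0.9$ at noise levels down to $10^{-7}$, and they suggested that RTO can handle arbitrarily small noise. Both approaches depend on the global shape of the set of exact fits.

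This paper determines the connected components of that set for the planar flow cell, a standard test problem in uncertainty quantification [11, 30], and derives the consequences for sampling. Section 2 gives the setting. In Section 3 we show that a change of conductivity braids the sensors relative to the flow, and that the braid is a complete invariant of the connected component. To join all components, the highest and lowest readings must be made equal at some point, and that amount of misfit is essentially sufficient.

In Section 4 we prove that every component carries positive limiting posterior mass. We then obtain the exact exponential rate of the Langevin relaxation time, which depends neither on the prior nor on the sensor positions. In Section 5 we show that the invertibility hypothesis of [6] fails at small noise, on a set of nonvanishing posterior mass. Section 6 gives a setting in which, for typical data, half of the posterior lies behind a barrier. Section 7 treats the other space dimensions.

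The closest negative results that we know are those of Bandeira, Maillard, Nickl and Wang [5], who construct regression models in which local chains face high-dimensional free-energy barriers. Our barriers occur for a standard PDE forward map with as few as two observations. They do not conflict with polynomial-time guarantees such as [26], which use many observations, local convexity and a good initialization. Multiple solutions of randomized optimization problems are studied in [4].

Several tools are borrowed. Univalence of pressure–stream coordinates is classical [1, 2], and recovering an isotropic conductivity by integrating along gradient lines follows [9]. The lifting of braids to diffeomorphisms is standard [8], and braid classes force critical points in other variational problems [16]. The link between barrier heights and relaxation times is that of [21]. Combining changes of variables with isotropic homogenization is an idea from cloaking [17].

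## 2. Background

### 2.1. Target distribution

Let $D=(0,1)^2$ and $E=C(\overline D)$, with supremum norm $\|\cdot\|$. For $u\in E$, put $\kappa=e^u$ and let $p=p_u$ solve

$$
\nabla\cdot(\kappa\nabla p)=0\ \text{ in }D,\qquad p|_{x_1=0}=0,\qquad p|_{x_1=1}=1,\qquad \kappa\,\partial_2p|_{x_2\in\{0,1\}}=0. \tag{2.1}
$$

Fix $m\ge2$ distinct sensors $z_1,\dots,z_m\in D$. The forward model is $F(u)=(p_u(z_i))_{i\le m}$, and its derivative is $J(u)$.

The prior $\mu$ is a centered Gaussian measure with full support in $E$. We write $\Gamma$ for its covariance and $\mathcal H$ for its Cameron–Martin space, which is dense and compactly embedded in $E$.

Fix $y\in(0,1)^m$ and $e\in\mathbb R^m$, and let the data be $y^\sigma=y+\sigma e$. For data from the model, $y=F(u^\dagger)$ with $u^\dagger\sim\mu$, and $e$ is standard normal. The posterior and the Tikhonov functional are

$$
\frac{d\pi_\sigma}{d\mu}(u)=\frac1{Z_\sigma}\exp\Big(-\frac{|F(u)-y^\sigma|^2}{2\sigma^2}\Big),\qquad
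I_\sigma(u)=\frac12\|u\|_{\mathcal H}^2+\frac{|F(u)-y^\sigma|^2}{2\sigma^2}.
$$

A MAP point is a global minimizer of $I_\sigma$. We set

$$
\Delta=\max_i y_i-\min_i y_i .
$$

Positive constants $c,C$ may depend on $\mu$, the sensors, $y$ and $e$, but not on $\sigma$.

### 2.2. The RTO algorithm

Choose a linearization point $u_{\rm ref}$. Put $J_0=J(u_{\rm ref})$, $W=\Gamma J_0^*\in\mathcal H^m$ and $K=J_0W$. The matrix $K$ is positive definite, because $J_0$ is onto (Lemma 3.2). Write

$$
u=u_\perp+a(u)\cdot W,\qquad a(u)=K^{-1}J_0u. \tag{2.2}
$$

Under the prior, $a(u)\sim N(0,K^{-1})$ is independent of $u_\perp$. The law $\mu_\perp$ of $u_\perp$ has full support in $\ker J_0$.

Up to invertible affine changes of coordinates, the untruncated RTO map of [6, Section 4.2] is

$$
S_\sigma(u)=\big(u_\perp,\ \sigma^2a(u)+F(u)-y^\sigma\big). \tag{2.3}
$$

RTO draws $\zeta\sim\mu$ and $\xi\sim N(0,I_m)$ and solves $S_\sigma(u)=(\zeta_\perp,\sigma^2a(\zeta)+\sigma\xi)$. The solutions are then reweighted or Metropolized. The theory in [6] assumes that $a\mapsto\sigma^2a+F(u_\perp+a\cdot W)$ is injective and bi-Lipschitz for every $u_\perp$.

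### 2.3. Tools from elliptic theory

For a measurable symmetric matrix field with $\lambda^{-1}I\le A\le\lambda I$, let $F[A]$ denote the readings when $A$ replaces $\kappa$ in (2.1). We use four published facts.

**(E1)** For some $q=q(\lambda)>2$, the mixed problem is well posed in $W^{1,q}(D)\subset C(\overline D)$, uniformly in $A$ [18]. Hence the solution depends smoothly on $A\in L^\infty$, with derivatives bounded in terms of $\lambda$. If $G_i\in W^{1,q'}$ is the Green function with pole $z_i$, then

$$
J_i(u)h=-\int_D h\,\kappa\,\nabla G_i\cdot\nabla p . \tag{2.4}
$$

**(E2)** Suppose $A_k$ H-converges to $A$, with a common $\lambda$. Then weak limits of local solutions are solutions, and their fluxes converge weakly. Solutions of the mixed problem converge weakly, so $F[A_k]\to F[A]$ by De Giorgi's estimate. H-convergence is local and metrizable, and is implied by almost everywhere convergence. It is preserved under multiplication by scalar functions that converge uniformly to a positive continuous function [22].

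**(E3)** Every $A$ is an H-limit of uniformly elliptic scalar conductivities [25]. By (E2), these can be taken continuous.

**(E4)** Checkerboards with values $\alpha,\alpha'>0$ and vanishing mesh size H-converge to $\sqrt{\alpha\alpha'}$ [13, 22].

## 3. Topology of the set of exact fits

### 3.1. Flow coordinates

Let $\mathcal R$ be the group generated by the reflections in the four sides of $D$. Extend $u$ to an $\mathcal R$-invariant function on $\mathbb R^2$. Extend $p-x_1$ oddly across the vertical sides and evenly across the horizontal ones. Then $p$ solves the equation in the whole plane.

The total flux is $Q=\int_D\kappa\,\partial_1p=\int_D\kappa|\nabla p|^2$, and $e^{-\|u\|}\le Q\le e^{\|u\|}$. Define the normalized stream function $\psi$ and the flow coordinates $\Phi_u$ by

$$
\nabla\psi=Q^{-1}\kappa\,(-\partial_2p,\partial_1p),\qquad\psi(0)=0,\qquad\Phi_u=(p,\psi).
$$

The map $\Phi_u$ commutes with $\mathcal R$. The function $\psi$ solves (2.1) with conductivity $e^{-u}$ and the two coordinates exchanged, so $\Phi_u$ depends continuously on $u$.

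Let $\mathcal U$ be the space of smooth $\mathcal R$-invariant functions, which is dense in $E$. Let $\mathcal D$ be the group of smooth diffeomorphisms of $\mathbb R^2$ that commute with $\mathcal R$. Every compactly supported diffeomorphism of $D$ extends to an element of $\mathcal D$. A homeomorphism commuting with $\mathcal R$ preserves each line of the integer grid, and hence preserves $D$.

**Lemma 3.1.** *For $u\in E$, the map $\Phi_u$ is a homeomorphism and $\nabla p\ne0$ almost everywhere. For $u\in\mathcal U$, we have $\Phi_u\in\mathcal D$.*

*Proof.* The derivative of $f=p+iQ\psi$ has nonnegative determinant and singular values $|\nabla p|$ and $\kappa|\nabla p|$. Thus $f$ is quasiregular. By the Stoilow factorization [2], $f=h\circ\chi$, with $h$ entire and $\chi$ a quasiconformal homeomorphism of the plane.

Since $\Phi_u-\mathrm{id}$ is periodic, $f$ is proper and has degree one. Hence $h$ is affine and $f$ is quasiconformal. In particular its Jacobian is positive almost everywhere.

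If $u$ is smooth, so is $\Phi_u$. At a critical point of $p$, at least four branches of a level set would meet [20]. This is impossible for a coordinate of a homeomorphism, so the Jacobian vanishes nowhere. ∎

**Lemma 3.2.** *Let $u\in E$.*

1. *$J(u)$ maps $E$ onto $\mathbb R^m$.*
2. *If $V\subset E$ is a dense linear subspace, then $u$ is joined to a point of $V$ by a path on which $F$ is constant.*
3. *$|J_i(u)h|\le C\sqrt{1+\|u\|}\,\|h\|$, with an absolute constant $C$.*

*Proof.* (1) Suppose $\sum_i\alpha_iJ_i(u)=0$, and put $G=\sum_i\alpha_iG_i$. By (2.4), $\nabla G\cdot\nabla p=0$ almost everywhere. Testing (2.1) with $p\tanh^2G\in W^{1,q'}$ gives $\int\kappa|\nabla p|^2\tanh^2G=0$. By Lemma 3.1, $G=0$ almost everywhere, so $\alpha=0$.

(2) Choose $g\in V^m$ with $J(u)g$ invertible. The implicit function theorem gives a continuous map $v\mapsto v+b(v)\cdot g$ from a ball about $u$ into the level set of $u$, with $b(u)=0$. Apply it to a segment from $u$ to a nearby point of $V$.

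(3) By continuity we may assume $u\in\mathcal U$. Put $R=\|u\|$ and $G=G_i\ge0$. Testing the equation for $G$ with $\min(G,t)$ gives $\int_{\{G<t\}}\kappa|\nabla G|^2=t$. For $t\in2^{\mathbb Z}$, let $\omega_t=\int_{\{t\le G<2t\}}\kappa|\nabla p|^2$. By Cauchy–Schwarz,

$$
\int_D\kappa|\nabla G||\nabla p|\le\sum_t\sqrt{t\omega_t}. \tag{3.1}
$$

We bound $\omega_t$ in three ways. First, $\omega_t\le Q\le e^R$. Second, $p(1-p)$ satisfies homogeneous boundary conditions and has source $2\kappa|\nabla p|^2$. Therefore

$$
\sum_tt\omega_t\le\int_DG\kappa|\nabla p|^2=\tfrac12p(z_i)(1-p(z_i))\le\tfrac18 .
$$

Third, let $\eta=\min(G/t,1)\circ\Phi_u^{-1}$. Since $\kappa|\nabla p|^2dx=Q\,dp\,d\psi$,

$$
\frac1t=\int_D\Big(Q\,\eta_p^2+\frac{\kappa^2}{Q}\,\eta_\psi^2\Big)dp\,d\psi\ \ge\ e^{-3R}\int_D|\nabla\eta|^2 .
$$

The function $\eta$ vanishes on the vertical sides, so Sobolev's inequality gives $\omega_t\le Q\int\eta^4\le Ce^{7R}t^{-2}$.

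By the first and third bounds, the terms of (3.1) with $t\le e^{-R}$ or $t\ge e^{7R}$ have a bounded sum. There are $O(1+R)$ other terms. By the second bound and Cauchy–Schwarz, their sum is $O(\sqrt{1+R})$. ∎

The next lemma produces a conductivity from prescribed flow coordinates.

**Lemma 3.3.** *There is a map $\mathsf u:\mathcal D\to\mathcal U$, continuous from the $C^\infty$ topology to $E$, with $\mathsf u(\mathrm{id})=0$ and the following properties.*

1. *The pressure of $\mathsf u(\Psi)$ is the first component of $\Psi$.*
2. *For $u\in\mathcal U$, all fields on the segment from $u$ to $\mathsf u(\Phi_u)$ have the same pressure.*
3. *Every convex combination of $\Psi$ and $\Phi_{\mathsf u(\Psi)}$ is injective.*

*Proof.* Let $p$ be the first component of $\Psi$. The field $\nabla p/|\nabla p|^2$ is smooth and periodic, and $p$ increases at unit speed along it. Each trajectory therefore crosses $\{p=0\}=\{x_1=0\}$ and $\{p=1\}=\{x_1=1\}$ exactly once. Integration along trajectories gives a unique smooth solution $u=\mathsf u(\Psi)$ of

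$$
\nabla u\cdot\nabla p=-\nabla\cdot\nabla p,\qquad u|_{x_1=0}=0, \tag{3.2}
$$

and this solution depends continuously on $\Psi$.

Composing $u$ with any of the four generating reflections gives another solution of the transport equation. It agrees with $u$ on $\{x_1=0\}$ or on $\{x_1=1\}$, hence everywhere. Thus $u\in\mathcal U$.

The transport equation says that $\nabla\cdot(e^u\nabla p)=0$, and the boundary conditions follow from the symmetries of $\Psi$. This proves (1). For fixed $p$ the equation is affine in $u$, which proves (2).

Finally, $\Phi_{\mathsf u(\Psi)}\circ\Psi^{-1}$ has the form $(s,t)\mapsto(s,\chi(s,t))$. Each $\chi(s,\cdot)$ is a homeomorphism of $\mathbb R$ fixing the integers, so it is strictly increasing. This proves (3). ∎

### 3.2. The braid of a conductivity

Let $\mathcal C$ be the space of ordered $m$-tuples of distinct points of $D$. Its fundamental group is the pure braid group $P_m$. For a base configuration on a horizontal line, $P_m$ is generated by loops $T_{ij}$ [8]. In $T_{ij}$, points $i$ and $j$ approach each other above the line, make one full turn around each other, and go back.

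Put $z=(z_1,\dots,z_m)$ and define

$$
\gamma(u)=\Phi_u(z)=(\Phi_u(z_1),\dots,\Phi_u(z_m))\in\mathcal C .
$$

The horizontal coordinates of $\gamma(u)$ are the readings $F(u)$, and $\gamma(0)=z$. Since $E$ is simply connected, $\gamma$ lifts to a map $\tilde\gamma$ into the universal cover $\tilde{\mathcal C}$ based at $z$.

For $Y\subset(0,1)^m$, let $\mathcal C_Y$ be the set of configurations whose vector of horizontal coordinates lies in $Y$. Let $\tilde{\mathcal C}_Y$ be its preimage in $\tilde{\mathcal C}$.

**Proposition 3.4.** *Let $Y$ be open, or a single vector with distinct entries. Then $\tilde\gamma$ induces a bijection between the components of $F^{-1}(Y)$ and those of $\tilde{\mathcal C}_Y$.*

*Proof.* Both sets are locally path connected, by Lemma 3.2(1) in the case of a level set. So we may work with paths.

We use the following form of isotopy extension. Given a smooth path $c_s=(c_s^i)_i$ in $\mathcal C$, integrate the vector field $\sum_i\chi(x-c^i_s)\,\partial_sc^i_s$, where $\chi$ is a bump of sufficiently small support with $\chi(0)=1$. This gives compactly supported diffeomorphisms of $D$ that carry $c_0$ to $c_s$. The construction is smooth in an additional compact parameter, and it gives the identity for a constant path.

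*Surjectivity.* Represent a point of $\tilde{\mathcal C}_Y$ by a smooth path $c_s$ from $z$ to $c_1\in\mathcal C_Y$. Extend it to $\Psi_s\in\mathcal D$ and put $u_s=\mathsf u(\Psi_s)$. By Lemma 3.3, the segment from $c_s$ to $\gamma(u_s)$ lies in $\mathcal C$ and has constant horizontal coordinates. These segments form a homotopy that is fixed at $s=0$ and stays in $\mathcal C_Y$ at $s=1$. Hence $F(u_1)\in Y$, and $\tilde\gamma(u_1)$ lies in the given component.

*Injectivity.* Suppose $\tilde\gamma(u_0)$ and $\tilde\gamma(u_1)$ lie in one component of $\tilde{\mathcal C}_Y$. By Lemma 3.2(2), we may assume $u_0,u_1\in\mathcal U$. Put $u_t=(1-t)u_0+tu_1$.

Since $\tilde{\mathcal C}$ is simply connected, there is a homotopy $c_{s,t}$, with endpoints fixed, from $c_{0,t}=\gamma(u_t)$ to a path $c_{1,t}$ in $\mathcal C_Y$. We may take it smooth. Isotopy extension in $s$ gives a continuous family $\Xi_t\in\mathcal D$ with $\Xi_t(c_{0,t})=c_{1,t}$ and $\Xi_0=\Xi_1=\mathrm{id}$. The path

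$$
t\mapsto\mathsf u(\Xi_t\circ\Phi_{u_t})
$$

lies in $F^{-1}(Y)$ and joins $\mathsf u(\Phi_{u_0})$ to $\mathsf u(\Phi_{u_1})$. Lemma 3.3(2) joins these two fields to $u_0$ and $u_1$. ∎

The simplest braid invariants are winding angles. Let $\vartheta_{ij}:E\to\mathbb R$ be the continuous branch of $\arg(\Phi_u(z_j)-\Phi_u(z_i))$ that takes its principal value at $u=0$. The set $\{F_j>F_i\}$ is the disjoint union of the open sets

$$
N^{ij}_k=\{u:\ |\vartheta_{ij}(u)-2\pi k|<\pi/2\},\qquad k\in\mathbb Z. \tag{3.3}
$$

**Theorem 3.5.** *Let $y\in(0,1)^m$ have distinct entries. Let $Y_y$ be the set of vectors in $(0,1)^m$ whose entries are in the same strict order.*

1. *The components of $F^{-1}(Y_y)$ can be indexed as $(M_\beta)_{\beta\in P_m}$. The sets $M_\beta\cap F^{-1}(y)$ are nonempty, and they are exactly the components of $F^{-1}(y)$.*
2. *If $y_j>y_i$, then every $N^{ij}_k$ contains some $M_\beta$.*
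3. *The set $\{|F-y|<r\}$ is connected if $r>\Delta/\sqrt2$. It has infinitely many components if $0<r\le\Delta/\sqrt2$.*

*Proof.* The sets $\mathcal C_{\{y\}}\subset\mathcal C_{Y_y}$ are convex. Their preimages in $\tilde{\mathcal C}$ therefore consist of one sheet for each element of $P_m$, and each sheet over $\mathcal C_{Y_y}$ contains one sheet over $\mathcal C_{\{y\}}$. Proposition 3.4 gives (1). The deck transformation associated with $T_{ij}$ changes the winding angle by $2\pi$, which gives (2).

Choose $i,j$ with $y_j-y_i=\Delta$. The distance from $y$ to the hyperplane on which these two entries agree is $\Delta/\sqrt2$. For $r\le\Delta/\sqrt2$, the set $\{|F-y|<r\}$ therefore lies in $\{F_j>F_i\}$. By (1) and (2), it meets every $N^{ij}_k$.

Now let $r>\Delta/\sqrt2$ and $Y=B(y,r)\cap(0,1)^m$. The set $\mathcal C_Y$ is connected, being an open convex set with finitely many subspaces of codimension two removed. Take the base configuration $((y_l,\frac12))_l$. For any pair $i\ne j$, perform $T_{ij}$ with a small turn near the horizontal position $(y_i+y_j)/2$, leaving the other points fixed. This loop stays in $\mathcal C_Y$, because $|y_i-y_j|/\sqrt2<r$.

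Thus $\pi_1(\mathcal C_Y)\to P_m$ is onto, so $\tilde{\mathcal C}_Y$ is connected. Proposition 3.4 completes the proof. ∎

## 4. The small-noise limit on function space

### 4.1. Mass of the components

**Theorem 4.1.** *The law of $F$ under $\mu$ is absolutely continuous. For Lebesgue-almost every $y\in(0,1)^m$, and hence for $\mu$-almost every truth, the following hold for every $e$ as $\sigma\to0$.*

1. *$\sigma^{-m}Z_\sigma$ has a finite positive limit.*
2. *$\pi_\sigma(M_\beta)\to w_\beta$, where $w_\beta>0$ for every $\beta\in P_m$ and $\sum_\beta w_\beta=1$.*
3. *For each $\varepsilon>0$, some compact set has posterior mass at least $1-\varepsilon$ for all small $\sigma$.*
4. *For each $\beta$ and all small $\sigma$, the functional $I_\sigma$ has a local minimizer in $M_\beta$. In particular, the number of local minimizers tends to infinity.*

We call a vector $y$ with distinct entries and these properties *regular*.

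*Proof.* Fix $\bar u\in E$ and use the splitting (2.2) with $u_{\rm ref}=\bar u$. The map $u\mapsto(u_\perp,F(u))$ is a diffeomorphism near $\bar u$. By a change of variables in $a$, it carries $\mu$ locally to a measure whose density with respect to $\mu_\perp\otimes\mathrm{Leb}$ is bounded above and below. Countably many such charts cover $E$, which proves absolute continuity.

For a Borel set $B$, let $\rho_B$ be the density of the image of $\mu|_B$ under $F$. Choose increasing compact sets $B_n$ with $\mu(B_n)\to1$. Almost every $y$ has distinct entries, is a Lebesgue point of $\rho_E$ and of all $\rho_{M_\beta}$ and $\rho_{B_n}$, and satisfies

$$
\rho_E(y)=\sum_\beta\rho_{M_\beta}(y)=\lim_n\rho_{B_n}(y).
$$

A chart centered at a point of $M_\beta\cap F^{-1}(y)$ shows that $\rho_{M_\beta}$ is essentially bounded below near $y$. Hence $\rho_{M_\beta}(y)>0$.

Gaussian mollifications converge nontangentially at Lebesgue points. So, for each of these sets $B$,

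$$
(2\pi\sigma^2)^{-m/2}\int_Be^{-|F-y^\sigma|^2/2\sigma^2}\,d\mu\ \longrightarrow\ \rho_B(y).
$$

This proves (1)–(3), with $w_\beta=\rho_{M_\beta}(y)/\rho_E(y)$.

For (4), Lemma 3.2(2) provides $h\in\mathcal H\cap M_\beta$ with $F(h)=y$. The value $I_\sigma(h)=\frac12(\|h\|_{\mathcal H}^2+|e|^2)$ does not depend on $\sigma$. The set $\{I_\sigma\le I_\sigma(h)\}$ is compact in $E$, and $|F-y|=O(\sigma)$ on it. For small $\sigma$ it therefore misses $\partial M_\beta$. By lower semicontinuity, $I_\sigma$ attains its infimum over the open set $M_\beta$. ∎

The last argument also shows that the MAP points stay in a fixed compact subset of $E$. By (1), for each $r>0$ and small $\sigma$,

$$
\pi_\sigma(|F-y|>r)\le C\sigma^{-m}e^{-r^2/8\sigma^2}. \tag{4.1}
$$

### 4.2. Relaxation time

The prior-preconditioned Langevin diffusion has the Dirichlet form

$$
\mathcal E_\sigma(g)=\int\|\nabla_{\mathcal H}g\|_{\mathcal H}^2\,d\pi_\sigma .
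$$

Since $F$ is bounded, the domain of this form is the Gaussian Sobolev space $W^{1,2}(\mu)$. Let $\mathsf P_t$ be the associated Markov semigroup, and define

$$
t_\sigma(\varepsilon)=\inf\{t:\ \mathrm{Var}_{\pi_\sigma}(\mathsf P_tg)\le\varepsilon\ \text{ whenever }|g|\le1\}.
$$

For a linear forward model the spectral gap is at least one, so this time is bounded uniformly in $\sigma$.

**Theorem 4.2.** *Let $y$ be regular. There is $\varepsilon_0>0$ such that, for every $0<\varepsilon<\varepsilon_0$,*

$$
\lim_{\sigma\to0}\ \sigma^2\log t_\sigma(\varepsilon)=\frac{\Delta^2}{4}.
$$

*Proof. Lower bound.* Choose $i,j$ with $y_j-y_i=\Delta$, and put $N=N^{ij}_0$. Each $M_\beta$ lies in $N$ or is disjoint from it. By Theorems 3.5 and 4.1, $\pi_\sigma(N)\to w$ for some $w\in(0,1)$. Define

$$
g=\mathbf 1_N\,\min\{1,(F_j-F_i)/\sigma\}.
$$

By (4.1), $\mathrm{Var}_{\pi_\sigma}(g)\to\varepsilon_0:=w(1-w)$.

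Since $F_j=F_i$ on $\partial N$, Lemma 3.2(3) shows that $g$ is locally Lipschitz, with constant $C\sigma^{-1}\sqrt{1+\|u\|}$. In particular $g\in W^{1,2}(\mu)$. Its gradient vanishes outside $\{0\le F_j-F_i\le\sigma\}$. On that set, $|F-y^\sigma|\ge(\Delta-C\sigma)/\sqrt2$. Thus

$$
\mathcal E_\sigma(g)\le C\sigma^{-m-2}\exp\Big(-\frac{(\Delta-C\sigma)^2}{4\sigma^2}\Big).
$$

The spectral theorem gives $\mathrm{Var}(g)-\mathrm{Var}(\mathsf P_tg)\le2t\,\mathcal E_\sigma(g)$, and the lower bound follows.

*Upper bound.* Fix $r>\Delta/\sqrt2$. By Theorem 4.1(3) and (4.1), there is a compact set $B\subset\{|F-y|\le r/2\}$ with $\pi_\sigma(B)\ge1-\varepsilon/8$ for small $\sigma$. By Theorem 3.5(3), there is a connected finite union $O$ of open balls with $B\subset O\subset\{|F-y|<r\}$.

A Gaussian measure conditioned on an open convex set satisfies the Poincaré inequality with constant one [15]. Overlapping balls have intersections of positive measure, so comparing their means gives

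$$
\int_O(g-\bar g)^2d\mu\le C_O\int_O\|\nabla_{\mathcal H}g\|_{\mathcal H}^2\,d\mu ,
$$

where $\bar g$ is the $\mu$-mean of $g$ over $O$. On $O$, the likelihood lies between $e^{-(r+\sigma|e|)^2/2\sigma^2}$ and $1$. For $|g|\le1$ we obtain the weak Poincaré inequality

$$
\mathrm{Var}_{\pi_\sigma}(g)\le\int(g-\bar g)^2d\pi_\sigma\le\frac\varepsilon2+\Lambda\,\mathcal E_\sigma(g),\qquad\Lambda=C_O\,e^{(r+\sigma|e|)^2/2\sigma^2}.
$$

As in [27], apply it to $\mathsf P_tg$ and use $\frac d{dt}\mathrm{Var}(\mathsf P_tg)=-2\mathcal E_\sigma(\mathsf P_tg)$. This gives $\mathrm{Var}(\mathsf P_tg)\le\varepsilon/2+e^{-2t/\Lambda}$. Hence $\limsup\sigma^2\log t_\sigma(\varepsilon)\le r^2/2$. Now let $r\downarrow\Delta/\sqrt2$. ∎

**Remark 4.3.** The lower bound also holds for any reversible diffusion whose Dirichlet form is at most $e^{o(1/\sigma^2)}\mathcal E_\sigma$. This includes position-dependent Gauss–Newton preconditioning.

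A discrete chain can cross the barriers, but only by making large jumps.

**Proposition 4.4.** *Let $y$ be regular, and let $(U,U')$ be one stationary step of a $\pi_\sigma$-reversible Markov chain. For all small $\sigma$ and $\delta$, its spectral gap is at most*

$$
C\,\mathbb P(\|U'-U\|>\delta)+C\sigma^{-m}\big(e^{-c/\delta^4}+e^{-c/\sigma^2}\big).
$$

*Proof.* With $N$ as above, the gap is at most $C\,\mathbb P(U\in N,\ U'\notin N)$. Suppose that $U\in N$ and

$$
(F_j-F_i)(U)\ge\Delta/2,\qquad\|U\|\le c'/\delta^2,\qquad\|U'-U\|\le\delta .
$$

If $c'$ and $\delta$ are small, Lemma 3.2(3) gives $F_j>F_i$ on the segment from $U$ to $U'$. Hence $U'\in N$. The probabilities that the first two conditions fail are bounded by (4.1) and by Fernique's theorem together with $Z_\sigma\ge c\sigma^m$. ∎

## 5. Validity of RTO

RTO makes global moves, so Section 4 does not rule it out. It solves for the data on translates of one $m$-dimensional subspace. We show that translates of any nondegenerate subspace can imitate every other subspace. As in Mairhuber's theorem [24], the reason is that points in the plane can be moved past each other.

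**Proposition 5.1.** *Let $W\in E^m$, with $1,W_1,\dots,W_m$ linearly independent. For any $u_0\in E$ and $g\in E^m$, there are $\lambda>0$ and fields $u_k\in E$ such that*

$$
F(u_k+a\cdot W)\ \longrightarrow\ F(u_0+\lambda^{-1}a\cdot g)\qquad\text{in }C^1_{\rm loc}(\mathbb R^m),\text{ as functions of }a .
$$

*Proof.* Let $\mathcal F$ be the $C^1_{\rm loc}$ closure of the maps $a\mapsto F(u+a\cdot W)$, $u\in E$. Call a bounded function $v:D\to\mathbb R^m$ *attainable* if $a\mapsto F[e^{u_0+a\cdot v}]$ lies in $\mathcal F$. Each sequence below is uniformly elliptic for bounded $a$. By (E1), pointwise convergence in $a$ therefore implies convergence in $C^1_{\rm loc}$.

First, (E2) and (E3) show that $a\mapsto F[e^{a\cdot W}A]$ lies in $\mathcal F$ for every matrix conductivity $A$. Let $\phi$ be a diffeomorphism with compact support in $D'=D\setminus\{z_1,\dots,z_m\}$, and take

$$
A=\Big(e^{u_0}\,\frac{\nabla\phi\,\nabla\phi^{\top}}{\det\nabla\phi}\Big)\circ\phi^{-1}.
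$$

A change of variables gives $F[e^{a\cdot W}A]=F[e^{u_0+a\cdot W\circ\phi}]$. So $W\circ\phi$ is attainable.

Second, let $v$ be constant on the squares of a dyadic grid, with values in $W(D)$. Cover $D'$, up to measure $\varepsilon$, by finitely many disjoint closed discs in $D'$ on which $v$ is constant. For each disc choose a target point in $D'$ where $W$ is within $\varepsilon$ of that constant, with all targets distinct.

Since $D'$ is a connected surface, a compactly supported diffeomorphism takes the centers to the targets. Precede it by one that contracts each disc sufficiently close to its center. The composition $\phi$ satisfies $|W\circ\phi-v|<2\varepsilon$ on the discs. Letting $\varepsilon\to0$ and using (E2), we see that $v$ is attainable.

Third, suppose that all dyadic step functions with values in a set $\Sigma$ are attainable. By (E4), checkerboards of $e^{a\cdot v'}$ and $e^{a\cdot v''}$ H-converge to $e^{a\cdot(v'+v'')/2}$ for every $a$. By (E2), step functions whose values are midpoints of pairs in $\Sigma$ are then attainable too. Iterating and taking uniform limits, we attain every continuous function with values in the convex hull of $W(D)$.

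By the independence assumption, this hull has an interior point $v_*$. So $v_*+g/\lambda$ is attainable for large $\lambda$. The constant $a\cdot v_*$ does not affect the pressure. ∎

**Theorem 5.2.** *Let $y$ be regular. Suppose the linearization points $u_{\rm ref}(\sigma)$ stay in a compact subset of $E$, as MAP points do. Then there is $c>0$ such that, for all small $\sigma$, every Borel set on which $S_\sigma$ is injective has posterior mass at most $1-c$.*

In particular, the invertibility hypothesis of [6] fails. A deterministic solver returns at most one solution for each right-hand side, so $S_\sigma$ is injective on its outputs. Any reweighting or Metropolization of these outputs therefore stays at total variation distance at least $c$ from the posterior.

*Proof.* It suffices to find such a constant along a subsequence of any given sequence $\sigma\to0$. So assume $u_{\rm ref}(\sigma)\to u_*$. The bases $W_\sigma$ in (2.2) converge to $W=\Gamma J(u_*)^*$. Since $J(u_*)1=0$ and $J(u_*)W$ is invertible, $W$ satisfies the hypothesis of Proposition 5.1.

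*Step 1: two exact fits with different tangent spaces.* Take $u_0\in\mathcal U\cap F^{-1}(y)$. Let $\phi$ be a diffeomorphism, supported near $z_1$, that rotates a neighborhood of $z_1$ through a right angle. Then $u_1=\mathsf u(\Phi_{u_0}\circ\phi)$ also lies in $F^{-1}(y)$, and the two pressure gradients at $z_1$ are perpendicular.

For a smooth field, the kernel of $J_1$ in (2.4) has the expansion

$$
\frac{(x-z_1)\cdot\nabla p(z_1)}{2\pi|x-z_1|^2}+o\big(|x-z_1|^{-1}\big)
$$

near $z_1$, while the other integral kernels are bounded there. Thus the span of the functionals $J_i$ determines the line $\mathbb R\nabla p(z_1)$. It follows that $\ker J(u_0)\ne\ker J(u_1)$.

*Step 2: two nondegenerate roots on one slice.* These null spaces have the same finite codimension, so neither contains the other. Move $u_1$ slightly within $F^{-1}(y)$, in a direction outside $\ker J(u_0)$, to arrange $J(u_0)(u_1-u_0)\ne0$. Then move $u_0$ slightly to arrange also $J(u_1)(u_1-u_0)\neq0$.

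Put $g_1=u_1-u_0$. Since both Jacobians are onto, we can choose $g_2,\dots,g_m$ so that $J(u_0)g$ and $J(u_1)g$ are both invertible. The equation $F(u_0+b\cdot g)=y$ then has the nondegenerate roots $0$ and $(1,0,\dots,0)$. By Proposition 5.1, there is $\bar u\in E$ such that $F(\bar u+b\cdot W)=y$ has two distinct nondegenerate roots.

*Step 3: the mass of the second root.* On the slice $u+b\cdot W_\sigma$, the second component of $S_\sigma$ is

$$
b\mapsto\sigma^2(a(u)+b)+F(u+b\cdot W_\sigma)-y^\sigma .
$$

As $u\to\bar u$ and $\sigma\to0$, it converges in $C^1_{\rm loc}$ to $F(\bar u+b\cdot W)-y$. Hence there is a ball $B$ about $\bar u$ with the following property. For small $\sigma$, $u\in B$ and $|\eta|\le\sigma$, the point $(u_\perp,\eta)$ has two distinct preimages under $S_\sigma$. Their coordinates $a$ are uniformly bounded, and their Jacobian determinants are uniformly bounded away from zero and infinity.

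At both preimages $|F-y^\sigma|=|\eta-\sigma^2a|\le C\sigma$. So the likelihood and the Gaussian density of $a$ are bounded below there. If $S_\sigma$ is injective on $O$, at least one of the two preimages lies outside $O$. Changing variables from $a$ to $\eta$ on each slice gives

$$
Z_\sigma\,\pi_\sigma(E\setminus O)\ \ge\ c\,\mu_\perp\{u_\perp:u\in B\}\ \mathrm{Leb}\{|\eta|\le\sigma\}\ \ge\ c'\mu(B)\,\sigma^m .
$$

Since $Z_\sigma\le C\sigma^m$, the claim follows. ∎

## 6. Example 1: sensors on a transect

The weights $w_\beta$ of complicated braids may be very small. In this example the barrier separates two sets of equal mass. Place the sensors on the axis $x_2=\frac12$, numbered from left to right. Call a pair $i<j$ *reversed* if $y_i>y_j$.

**Proposition 6.1.** *Suppose $\mu$ is invariant under reflection in the axis, $y$ is regular, and the pair $i<j$ is reversed. Then $\{F_i>F_j\}$ is the disjoint union of two open sets, each of posterior mass tending to $\frac12$. For every $0<\varepsilon<1$,*

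$$
\liminf_{\sigma\to0}\ \sigma^2\log t_\sigma(\varepsilon)\ge(y_i-y_j)^2/4 .
$$

*Proof.* Reflecting $u$ conjugates $\Phi_u$ by the reflection. This preserves $F$ and $\pi_\sigma$, and it changes the sign of $\vartheta_{ij}$. On $\{F_i>F_j\}$ we have $\cos\vartheta_{ij}<0$, so the sign of $\vartheta_{ij}$ splits this set into two open sets of equal mass. Their total mass tends to one by (4.1).

Now repeat the lower bound of Theorem 4.2 with $g=\operatorname{sign}(\vartheta_{ij})\min\{1,(F_i-F_j)_+/\sigma\}$, whose variance tends to one. ∎

Reversals are typical when the medium varies on a short scale.

**Theorem 6.2.** *Let $X$ be a continuous, centered, stationary, isotropic Gaussian field on $\mathbb R^2$ with a positive spectral density, such as a Matérn field. Let the prior be the law of $X(\cdot/\ell)$ on $\overline D$. There is $\eta>0$ such that, for sensors $z_i=(\frac i{m+1},\frac12)$ with $\frac1{m+1}\le\eta\ell$, the probability that $F(u^\dagger)$ has a reversed pair tends to one as $\ell\to0$.*

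Thus, with probability tending to one, Proposition 6.1 describes the limit $\sigma\to0$ at fixed $\ell$.

*Proof.* We construct a local pattern that forces a reversal whatever the conductivity is elsewhere. Let $\mathbb D\subset\mathbb C$ be the unit disc.

*Claim.* There are $\eta>0$ and a nonempty open set $\mathcal O\subset C(\overline{\mathbb D})$ with the following property. Suppose $u\in\mathcal O$, and $f=p+i\psi\in H^1_{\rm loc}(\mathbb D)$ is injective with $\nabla\psi=e^u(-\partial_2p,\partial_1p)$. Then $p$ is not nondecreasing on any $\eta$-dense subset of $(-1,1)$.

Let $\phi(x)=xe^{8\pi i|x|}$, a bi-Lipschitz twist of $\mathbb D$. Let $A$ be the conductivity that $\phi$ pushes forward to the identity. By (E3), choose continuous conductivities $e^{u_k}$ that H-converge to $A$.

If the claim fails, there is a counterexample $f_k=p_k+i\psi_k$ with $\eta=1/k$ and a field within $1/k$ of $u_k$. Normalize so that $f_k(0)=0$ and $|f_k(\frac12)|=1$. These maps are uniformly quasiconformal, so a subsequence converges locally uniformly to a quasiconformal map $f$ [2]. By Caccioppoli's inequality, the convergence is also weak in $H^1_{\rm loc}$. By (E2), $h=f\circ\phi^{-1}$ satisfies the Cauchy–Riemann equations. Thus $h$ is univalent, with $h(0)=0$.

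The function $\operatorname{Re}f$ is nondecreasing on $(-1,1)$. So $h(\phi(s))$ is nonzero and has nonnegative real part for $s\in[\frac14,\frac12]$, and its argument changes by at most $\pi$ on this interval.

On the other hand, $\arg\phi(s)$ increases by $2\pi$. Grunsky's inequality for univalent functions [12] gives

$$
\Big|\arg\frac{h(x)}{xh'(0)}\Big|\le\log\frac{1+|x|}{1-|x|}\le\log3\qquad\text{for }|x|\le\tfrac12 .
$$

The argument of $h(\phi(s))$ therefore changes by at least $2\pi-2\log3>\pi$. This contradiction proves the claim.

The positive spectral density gives $X$ full support on every compact set. Its covariance tends to zero at infinity, so $X$ is ergodic under horizontal shifts. Consider $\lfloor1/(2\ell)\rfloor$ adjacent discs of radius $\ell$ along the axis. With probability tending to one, the rescaled truth belongs to $\mathcal O$ on at least one of them. Lemma 3.1 and the claim then give a reversed pair. ∎

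## 7. Example 2: other space dimensions

We now pose (2.1) on $(0,1)^d$, with pressures $0$ and $1$ on the faces $x_1=0$ and $x_1=1$ and no flux through the other faces.

### 7.1. Dimension one

**Theorem 7.1.** *Let $d=1$. Then $F^{-1}(Y)$ is connected or empty for every convex $Y$. Suppose also that $u-u(0)$ is a Brownian motion under the prior. Then, for all sensor positions, all $\sigma>0$ and all linearization points, the map*

$$
a\mapsto\sigma^2a+F(u_\perp+a\cdot W)
$$

*is a bi-Lipschitz diffeomorphism of $\mathbb R^m$, uniformly in $u_\perp$.*

*Proof.* Here $p_u(x)=\int_0^xe^{-u}\big/\int_0^1e^{-u}$. Along a segment in the variable $e^{-u}$, the readings move along a segment. This proves the first statement.

For $h\in H^1$, differentiation and integration by parts give

$$
J_i(u)h=\int_0^1k_u(z_i,s)\,h'(s)\,ds,\qquad k_u(x,s)=\min\{p_u(x),p_u(s)\}-p_u(x)p_u(s).
$$

With the Brownian prior, the matrix $J(u)W=J(u)\Gamma J_0^*$ therefore has entries

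$$
\int_0^1k_u(z_i,s)\,k_{u_{\rm ref}}(z_j,s)\,ds .
$$

Each $k_u$ is the Brownian bridge kernel after an increasing change of variables. Its minors at increasing arguments are nonnegative, and its principal minors at interior points are positive [23].

By the Cauchy–Binet formula, every principal minor of $J(u)W$ is an integral of products of two such minors. The integrand is nonnegative, and it is positive near the corresponding sensors. So every principal minor is positive. Expanding the determinant gives $\det(\sigma^2I+J(u)W)\ge\sigma^{2m}$.

Since $0\le k_u\le\frac14$, this Jacobian and its inverse are bounded uniformly in $u$. Hadamard's global inverse function theorem completes the proof. ∎

The hypothesis of [6] thus holds exactly for the one-dimensional flow cell. The first experiment in [6] uses a prior of this type, although it has other boundary conditions and a source term.

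### 7.2. Dimension three and higher

For $d\ge3$, a thin wire can control a reading while barely disturbing the surrounding medium. This mechanism is familiar from high-contrast homogenization [10].

**Theorem 7.2.** *Let $d\ge3$, and suppose no two sensors lie on a line parallel to the $x_1$-axis. For every $y\in(0,1)^m$ and $r>0$, any two fields in $\{|F-y|<r\}$ are joined by a path in this set.*

*Proof.* Let $u_0,u_1$ be the two fields, and put $\kappa_s=(1-s)e^{u_0}+se^{u_1}$. Let $B_i$ be the cube of side $\rho$ centered at $z_i$. Join it to the faces $x_1=0$ and $x_1=1$ by straight tubes $T_i^-$ and $T_i^+$ along its axis. The tubes have lengths $l_i^\pm$ and cubical cross-sections of side $\varepsilon<\rho$. Consider the conductivities

$$
\kappa(s,N,t)=\kappa_s+N\sum_i\mathbf 1_{B_i}+t\,\varepsilon^{1-d}\sum_i\big((1-y_i)\,l_i^-\mathbf 1_{T_i^-}+y_i\,l_i^+\mathbf 1_{T_i^+}\big).
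$$

*Small cubes.* Let $t=0$ and $s\in\{0,1\}$, and write $p_N$ for the pressure. Points have zero capacity. So, as $\rho\to0$, we can make $p_0$ constant on each cube by a change that is $o(1)$ in $H^1$. Comparing energies gives $p_N\to p_0$ in $H^1$, uniformly in $N\ge0$.

By De Giorgi's estimate, the convergence is uniform on any fixed small sphere about $z_i$. The maximum principle and the continuity of $p_0$ then give $p_N(z_i)\to p_0(z_i)$, uniformly in $N$. Fix $\rho$ so that all these readings lie within some $r'<r$ of $y$.

*Thin wires.* Put $N=\varepsilon^{-d}$. Let $b(s,t)$ be the vector $b$ at the minimizer of

$$
\int\kappa_s|\nabla p|^2+t\sum_i\big((1-y_i)\,b_i^2+y_i(1-b_i)^2\big), \tag{7.1}
$$

taken over functions $p$ that have the prescribed boundary values and equal a constant $b_i$ on each $B_i$. We claim that, as $\varepsilon\to0$, the readings converge to $b(s,t)$, uniformly for $s\in[0,1]$ and bounded $t$.

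For the upper bound on the energy, take the minimizer $p$ of (7.1), which has values in $[0,1]$. Let $L_i(x_1)$ be the piecewise linear function with the same boundary values that equals $b_i$ across $B_i$. Lines have zero capacity. So there are cutoffs $0\le\chi_i\le1$, independent of $x_1$, that equal one on the $i$th tubes, have shrinking supports and tend to zero in $H^1$. The energy of $p+\sum_i\chi_i(L_i-p)$ tends to the value (7.1).

For the lower bound, let $p_\varepsilon$ be the true pressures. They satisfy $\|\nabla p_\varepsilon\|_{L^2(B_i)}=O(\varepsilon^{d/2})$. By the trace inequality, the mean of $p_\varepsilon$ over either junction with $B_i$ differs from its mean over $B_i$ by $O(\varepsilon^{1/2})$. Jensen's inequality in the tubes then shows that the lower limit of the energies is at least (7.1), evaluated at any weak limit of $p_\varepsilon$.

Both bounds hold along every convergent sequence of parameters $(s,t)$. Hence $p_\varepsilon$ converges weakly to the minimizer of (7.1). The contrast within $B_i$ is bounded, so De Giorgi's estimate gives convergence at $z_i$. This proves the claim.

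*The path.* The sum in (7.1) equals $|b-y|^2$ plus a constant. Therefore $|b(s,t)-y|$ is nonincreasing in $t$ and is $O(t^{-1/2})$, uniformly in $s$. For $T$ large and then $\varepsilon$ small, the readings stay in a compact subset of $B(y,r)$ along the polygonal path

$$
(0,0,0)\to(0,N,0)\to(0,N,T)\to(1,N,T)\to(1,N,0)\to(1,0,0).
$$

Finally, replace the indicator functions by bounded nonnegative continuous approximations that converge almost everywhere. The readings converge uniformly along the path, and its endpoints are unchanged. ∎

## 8. Discussion

For the planar flow cell, the components of the set of exact fits are classified by pure braids. This classification gives an unbounded number of local MAP points as the noise vanishes, and the exact exponent $\Delta^2/4$ for Langevin relaxation. The same freedom to deform the plane makes the RTO map noninjective. In dimension one neither obstruction arises under a Brownian prior, so noise-robustness observed there need not carry over to the plane.

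The results are asymptotic in the noise, with the sensors fixed. We give no numerical lower bounds on the weights $w_\beta$, on the RTO error in Theorem 5.2, or on the frequency of the pattern in Theorem 6.2. For priors of small variance these quantities may be negligible in practice. A fixed discretization may also resolve only a few braid classes.

The argument uses the absence of sources. With a distributed source the pressure can have interior extrema, and the stream function is no longer available. Our results therefore do not cover such problems, or the parabolic example in [6].

Two questions seem most useful to pursue. The first is whether the number of classes needed to carry most of the posterior grows exponentially with the number of sensors. The second is algorithmic. The winding angles can be computed by continuation from the pressure and the stream function, so they offer a direct test of whether a sampler has changed class. Lemma 3.3 also constructs exact fits in any prescribed class, and these could serve as linearization points for the mixtures of RTO proposals suggested in [6].
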